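# Optimal Cost of Overlapping Subset Designs in Large-Scale Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal bag of little bootstraps (cBLB) reduces fitting cost by averaging estimates from disjoint subsets of equal size. We determine how much more can be saved by adding up arbitrary statistics of arbitrary subsets, which may overlap and differ in size but are chosen independently of the data. The goal is worst-case mean squared error $O(1/n)$ for the average treatment effect. We assume bounded outcomes, strict overlap, an unknown covariate density on $[0,1]^d$ bounded above and below, and Hölder smoothness $\alpha$ for the propensity score and $\beta$ for the outcome regressions, with $\alpha+\beta>d/2$. Let $\kappa=n^{d/(2\alpha+2\beta)}$, and charge $b^p$ for a subset of size $b$. For $p\ge2$, the minimal total cost is $n\kappa^{p-1}$ up to logarithms, and the cBLB partition attains it with a suitable subset statistic. For $1<p<2$, every design with a common subset size is suboptimal by a power of $n$, and we find the optimal exponent. We also determine how many subsets can compensate for a small subset size. For $C\log n\le b\le\kappa/\log n$, the minimal number of subsets of size at most $b$ is $(n/b)\exp\{\Theta(\log^2(\kappa/b))\}$.

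## 1 Introduction

Flexible estimators of causal effects are expensive to fit. For kernel methods, a fit on $b$ observations typically takes between $b^2$ and $b^3$ operations. The bag of little bootstraps [2] and its causal version [3] avoid large fits by working on subsets of the data.

Kosko, Bargagli-Stoffi, Wang and Santacatterina [1] extend cBLB to kernel estimators. They fit once on each of $n/b$ disjoint subsets, resample the resulting per-unit contributions, and average across subsets. If one fit costs $b^p$, the total fitting cost is $nb^{p-1}$. Their coverage theorem requires the averaged subset remainders to be $o_p(n^{-1/2})$, which restricts how small $b$ can be.

A single partition is only one way to use subsets. One can repartition many times, cancel bias by extrapolating across subset sizes [4], use overlapping subsets as in incomplete U-statistics [5], or correct many small fits with a few large ones [6]. A limitation of one partition says nothing about these alternatives. We ask how far any of them can improve on cBLB.

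### 1.1 Contribution

We study sums of arbitrary statistics over arbitrary data-independent subsets. The model is the Hölder model of Section 2.1, with strict overlap and no smoothness of the covariate density. Accuracy means worst-case mean squared error of order $1/n$.

First, we find the minimal total cost for every $p\ge1$, up to logarithms (Theorem 1). The answer changes form at $p=2$. For $p\ge2$, no use of overlap, signed weights or unequal sizes improves on the cBLB partition by more than a polylogarithmic factor. For $1<p<2$, unequal sizes give a polynomial gain.

Second, we find the exchange rate between the size and the number of subsets (Theorem 2). Subsets of size $n^\gamma$, with $0<\gamma<d/(2\alpha+2\beta)$, can give root-$n$ accuracy, but $\exp\{\Theta(\log^2n)\}$ of them are needed. No scheme in our class with polynomially many such fits succeeds.

Both lower bounds follow from one finite-sample inequality (Theorem 3). It assigns each subset a value that depends only on its size, and bounds the attainable precision in terms of the sum of these values.

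### 1.2 An Example: A Setting Where the Design Changes the Exponent

For $\alpha=\beta=d/2$ we have $\kappa=\sqrt n$, and Theorem 1 gives the following costs, up to logarithms.

| Cost of one fit | One full-sample fit | Best common subset size | Best design |
|---|---|---|---|
| $b^3$ | $n^3$ | $n^2$ | $n^2$ |
| $b^2$ | $n^2$ | $n^{3/2}$ | $n^{3/2}$ |
| $b^{3/2}$ | $n^{3/2}$ | $n^{5/4}$ | $n^{9/8}$ |
| $b^{4/3}$ | $n^{4/3}$ | $n^{7/6}$ | $n$ |

### 1.3 Related Work

Cost–accuracy trade-offs have been studied for particular subset procedures, including divide-and-conquer splines [7], distributed symmetric statistics [8], scalable subsampling [9] and incomplete U-statistics [10]. These works start from a given estimator or U-statistic kernel. Our lower bounds allow both the subsets and their statistics to be chosen freely. Lower bounds on the number of kernel evaluations [11] concern a different resource.

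For the full sample, the closest lower bound is that of Robins et al. [12], whose paired perturbations of the two nuisance functions we adopt. Theorem 3 with one subset and $m=0$ recovers their rate for mean squared error. Full-sample root-$n$ estimation for $\alpha+\beta>d/2$ is known through higher-order influence functions [13, 14] and, for a related functional, double cross-fitting [15]. A rough covariate density also drives recent full-sample bounds for conditional effects [16].

Our proofs borrow several ideas. The lower bound uses integration by parts against a prior [17], higher-order scores [18], change-of-expectation bounds along a path [19], and moment-matching priors [20]. Discarding likelihood components that an estimator cannot use is the principle of the low-degree method [21]. Our subset statistics are of the higher-order type in [13, 14], and we combine them by multilevel sampling [6] and incomplete averaging [5].

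**Paper Organization.** Section 2 defines the model, the designs and the subset statistics. Section 3 gives three algorithms and the main theorems. Sections 4 and 5 discuss consequences and limitations. The proofs are in the appendices.

## 2 Setup: Subset Designs for Treatment Effect Estimation

### 2.1 Model

We observe i.i.d. $Z_i=(Y_i,A_i,X_i)$, $i=1,\dots,n$, with $|Y|\le1$, $A\in\{0,1\}$ and $X\in[0,1]^d$. Write $f$ for the density of $X$, $\pi(x)=P(A=1\mid X=x)$, and $\mu_a(x)=E(Y\mid A=a,X=x)$. The target and its efficient influence function are
$$
\theta=E\{\mu_1(X)-\mu_0(X)\},\qquad
\psi=\mu_1-\mu_0+\frac{A(Y-\mu_1)}{\pi}-\frac{(1-A)(Y-\mu_0)}{1-\pi}-\theta .
$$
Under consistency and ignorability, $\theta$ is the average treatment effect (ATE).

Let $H^\alpha(\Lambda)$ contain the functions whose derivatives of order at most $\lceil\alpha\rceil-1$ are bounded by $\Lambda$, and whose derivatives of that order are Hölder with exponent $\alpha+1-\lceil\alpha\rceil$ and constant $\Lambda$. Fix known $\alpha,\beta>0$, $\Lambda\ge1$ and $c_0\in(0,1/4]$. The model $\mathcal P$ consists of the laws with
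$$
c_0\le f\le 1/c_0,\qquad c_0\le\pi\le1-c_0,\qquad \pi\in H^\alpha(\Lambda),\qquad \mu_0,\mu_1\in H^\beta(\Lambda).
$$
Put
$$
\sigma=\frac{\alpha+\beta}{d},\qquad \rho=\frac{\min(\alpha,\beta)}{d},\qquad \kappa=n^{1/(2\sigma)},\qquad \ell=\log n .
$$
Except in Theorem 3, we assume $\sigma>1/2$. Constants $c,C>0$ may change between lines. They depend only on the model and, where relevant, on the quantities $p$ and $B$ below.

### 2.2 Designs and Their Cost

A *design* is a list of subsets $I_1,\dots,I_s\subseteq\{1,\dots,n\}$ and square-integrable statistics $T_1,\dots,T_s$. Its estimator and cost are
$$
\hat\theta=\sum_{j=1}^sT_j(Z_i:i\in I_j),\qquad \mathrm{Cost}_p=\sum_{j=1}^s|I_j|^p. \tag{1}
$$
The subsets and statistics may depend on a random seed independent of the data. Bounds on cost, size or number are then required for every seed. A design is *$B$-accurate* if
$$
\sup_{P\in\mathcal P}E_P(\hat\theta-\theta)^2\le B/n .
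$$

Each $T_j$ may include nuisance fitting, tuning, cross-fitting and a weight of either sign. The cBLB point estimate has the form (1). So does each endpoint of its interval, with the multinomial counts included in the seed.

### 2.3 Polynomial Subset Statistics

The following statistics are used only for the upper bounds. Call $k\in\{1,2^d,4^d,\dots\}$ a *level*, and divide $[0,1]^d$ into $k$ congruent cubes $Q$.

Consider the functions on $Q$ that are polynomials of degree at most $\lceil\max(\alpha,\beta)\rceil$ on each of its $2^d$ dyadic children. Let $e_Q$ be a basis of this space, orthonormal under the uniform law on $Q$ and zero outside $Q$. We take all $e_Q$ to be rescalings of one basis, whose first block spans the polynomials on the whole cube. For the treated arm, set
$$
z_Q=k\,(Ae_Qe_Q^\top,\ e_Q,\ AYe_Q),\qquad M_Q=Ez_Q=(G,g,h).
$$
A subscript $0$ denotes the first block. Define
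$$
\tau=\det G_0,\qquad r_g=g-G\binom{G_0^{-1}g_0}{0},\qquad r_h=h-G\binom{G_0^{-1}h_0}{0}.
$$
The vectors $\tau r_g$ and $\tau r_h$ are polynomials in $M_Q$. With $N_D(K)=\varepsilon_0\sum_{j=0}^D(\mathrm{Id}-\varepsilon_0K)^j$, define
$$
F^{\rm base}=g_0^\top N_{D_n}(G_0)h_0,\qquad
F^{\rm inc}_D=(\tau r_g)^\top N_D(\tau^2G)(\tau r_h). \tag{2}
$$
Here $1\le D\le D_n$, and $D_n$ has order $\ell$. Appendix B fixes $D_n$, the small constant $\varepsilon_0$, and a large constant $C_1$.

A polynomial $F(M_Q)$ has an unbiased U-statistic estimator on any subset $I$ whose size is at least $\deg F$. It replaces each monomial by the average, over distinct indices in $I$, of the corresponding products of coordinates of $z_Q(Z_i)$. Average this estimator over the $k$ cubes, and subtract the same expression with $1-A$ in place of $A$. We write $S_k(I)$ for the result with $F^{\rm base}$, and $\Delta_{k,D}(I)$ for the result with $F^{\rm inc}_D$.

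Thus $S_k$ estimates the ATE at level $k$, and $\Delta_{k,D}$ estimates the correction to the next level. The factored form in (2) lets a low degree $D$ suffice when the correction is small.

## 3 Optimal Subset Designs

**Algorithm 1 (equal subsets).**

1. Let $k$ be the smallest level at least $\kappa\ell$, and put $b=\lceil C_1k\ell\rceil$.
2. Form $\lfloor n/b\rfloor$ disjoint subsets of size $b$. Return the average $\bar S_k$ of their statistics $S_k(I)$.
3. Within each subset, form the contributions $\hat\theta_i=bS_k(I)-(b-1)S_k(I\setminus\{i\})$. Let $\hat v$ be their pooled empirical variance.

**Algorithm 2 (unequal subsets).**

1. Let $k_0<\dots<k_J$ be consecutive levels. Here $k_0$ is the smallest level with $k_0^{2\rho}\ge5\ell^4$, and $k_J$ is the smallest level at least $\kappa\ell$.
2. Run Algorithm 1 with $k=k_0$ to obtain $\bar S_{k_0}$ and $\hat v$.
3. For each $0\le j<J$, average $\Delta_{k_j,D_n}$ over $s_j$ disjoint subsets of size $b_j$, where
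$$
b_j=\left\lceil\min\{k_j^{1+2\rho},\ \ell^2\sqrt{nk_j}\}\right\rceil,\qquad s_j=\left\lceil \ell^4nk_j/b_j^2\right\rceil .
$$
Subsets for different $j$ may overlap.
4. Return $\bar S_{k_0}$ plus these $J$ averages.

**Algorithm 3 (many small subsets of a given size $b$).**

1. Put $L=\kappa/b$. Let $k_0<\dots<k_J$ be consecutive levels, from the largest with $C_1k_0\ell\le b$ to the smallest at least $\kappa$.
2. With $D$ of order $\log L$, as specified in Appendix D, set $T(I)=S_{k_0}(I)+\sum_{j<J}\Delta_{k_j,D}(I)$.
3. Average $T(I)$ over $\lceil(n/b)\exp(C\log^2L)\rceil$ independent, uniformly drawn subsets of size $b$.

### 3.1 Properties

Below, $B_0$ is a constant depending only on the model. Define
$$
\Gamma_p(n)=
\begin{cases}
n\kappa^{p-1},&p\ge2,\\[2pt]
\max\left\{n,\ (n\kappa)^{p/2},\ n\kappa^{p-1-2\rho(2-p)}\right\},&1\le p\le2 .
\end{cases}
$$

**Theorem 1 (Minimal total cost).** *Assume $\sigma>1/2$, and fix $p\ge1$ and $B\ge B_0$. The following hold for all large $n$.*

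*(i) Every $B$-accurate design has $\mathrm{Cost}_p\ge c\,\Gamma_p(n)$. If its subsets have a common nonrandom size, then $\mathrm{Cost}_p\ge c\,n\kappa^{p-1}$, whether or not they overlap.*

*(ii) Algorithm 1 has cost at most $n\kappa^{p-1}\ell^C$. For $p\le2$, Algorithm 2 has cost at most $\Gamma_p(n)\ell^C$. Both are $B$-accurate and satisfy*
$$
\sup_{P\in\mathcal P}\ nE_P\Big\{\hat\theta-\theta-\frac1n\sum_{i=1}^n\psi(Z_i)\Big\}^2\longrightarrow0 . \tag{3}
$$
*For both, the Wald interval with standard error $\sqrt{\hat v/n}$ has asymptotically nominal coverage, uniformly over laws in $\mathcal P$ with $\operatorname{Var}\psi$ bounded away from zero.*

For $1<p<2$, each of the three terms of $\Gamma_p$ is polynomially smaller than $n\kappa^{p-1}$. The third term exceeds the second exactly when $|\alpha-\beta|>d/2$.

**Theorem 2 (Minimal number of subsets).** *Assume $\sigma>1/2$ and fix $B\ge B_0$. Let $s^*(b)$ be the smallest number of subsets in a $B$-accurate design whose subsets have size at most $b$. For all large $n$ and all integers $b$ with $C_1\ell\le b\le\kappa/\ell$,*
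$$
\frac nb\exp\Big(c\log^2\frac\kappa b\Big)\ \le\ s^*(b)\ \le\ \frac nb\exp\Big(C\log^2\frac\kappa b\Big).
$$
*Algorithm 3 attains the upper bound.*

**Theorem 3 (Lower bound for every design).** *For any $\alpha,\beta>0$ there is $c_1\in(0,1)$, depending only on the model, with the following property. Let $k$ be the $d$-th power of a positive integer, and let $m$ be an integer with $0\le m\le k^{\alpha/d}$. If a design satisfies, for every seed,*
$$
\sum_{j=1}^s\min\left\{|I_j|k^{2\rho},\ \frac{|I_j|^2}{k},\ \frac{|I_j|^{m+2}}{k^{m+1}}\right\}\le W, \tag{4}
$$
*then, whatever the sample size,*
$$
\sup_{P\in\mathcal P}E_P(\hat\theta-\theta)^2\ \ge\ \frac{c_1^{m+1}}{k^{2\sigma}+W}.
$$

*Proof sketch:* We perturb the propensity score, the outcome regression and the covariate density in each of $k$ cubes. A small three-way dependence among the perturbations moves the mean ATE by at least $c^{m+1}k^{-\sigma}$, so an accurate estimator must respond to it.

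Integration by parts expresses this response as a covariance with products of scores. Such a product is orthogonal to (1) unless all its indices belong to one subset. We can stop integrating by parts at one, two or $m+2$ indices, and can choose separately for each subset. These choices give the three terms in (4). Appendix A contains the proof, and Appendices B–D derive Theorems 1 and 2.

## 4 Practical Considerations

### 4.1 Size of the subsets $b$

When fitting costs are at least quadratic, a common size near $\kappa$ is optimal for total cost. With a subquadratic solver, the better plan is to use polylogarithmic subsets on nearly all observations and larger subsets on a fraction of them.

### 4.2 Number of subsets $s$

Additional subsets are a poor substitute for larger ones. Fix $a>1$. By Theorem 2, a budget of $n^a$ subsets reduces the smallest feasible subset size only to $\kappa\exp\{-\Theta(\sqrt{\log n})\}$.

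### 4.3 Estimands

In the family used for Theorem 3, treating everyone is optimal, with conditional effect at least $1/2$. The optimal value $E\max(\mu_0,\mu_1)$ equals $\theta-1$ there. All our lower bounds therefore also hold for the optimal value with an unknown propensity score, even if the optimal rule is supplied.

### 4.4 Constructing confidence intervals

The contributions in Algorithm 1 satisfy the remainder and aggregation conditions of [1, Theorem 1], as checked in Appendix C. They can therefore be passed to cBLB unchanged.

Conversely, any interval that contains an estimator of the form (1) satisfies
$$
|\hat\theta-\theta|\le\text{length}+\operatorname{dist}(\theta,\text{interval}).
$$
Below the budgets in Theorems 1 and 2, no variance correction can make both terms $O(n^{-1/2})$ in root mean square uniformly over $\mathcal P$. This holds however the width is computed.

## 5 Conclusions

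In the model studied here, the partition used by cBLB is cost-optimal up to logarithms among all additive, data-independent subset designs when $p\ge2$. It is polynomially suboptimal when $1<p<2$. Polynomially smaller subsets can reach the same rate only in quasi-polynomial numbers.

Several limitations remain. First, the lower bounds concern worst-case mean squared error. They do not address convergence in probability alone, or a single fixed law. Second, (1) is an accounting model for subset-based fitting, and is not a running-time bound for all algorithms. It excludes subsets selected using covariates, nonlinear aggregation, and passing fitted objects between subsets. Third, the bounds for $p>2$ and Theorem 2 use the lack of smoothness of $f$.

Finally, our attaining statistics require known model constants, and we do not claim that the kernel estimators of [1] attain the same costs. The logarithmic factors in Theorem 1 and the constants in Theorem 2 remain open.

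## Appendix A. Proof of Theorem 3

**Proof roadmap.** We construct a family with affine densities and a path of priors that moves the mean ATE. We then bound the change in the mean of any design estimator along this path.

**A family with affine densities.** Divide $[0,1]^d$ into $k$ congruent cubes. Fix a nonzero smooth function $0\le\varphi\le1$ with compact support in $(0,1/2)\times(0,1)^{d-1}$, and let $\varphi_Q$ be its copy on $Q$. Let $\chi_Q$ equal $1$ on the half of $Q$ containing this support, $-1$ on the other half, and $0$ elsewhere.

Put $\delta_1=\varepsilon k^{-\alpha/d}$ and $\delta_2=\varepsilon k^{-\beta/d}$, with $\varepsilon\le1/16$. For $\lambda=(u_Q,v_Q,w_Q)_Q\in[-1,1]^{3k}$, set
$$
f=1+\tfrac12\sum_Qw_Q\chi_Q,\qquad U=\delta_1\sum_Qu_Q\varphi_Q,\qquad V=\delta_2\sum_Qv_Q\varphi_Q .
$$
Define $P_\lambda$ by the density
$$
q_\lambda(x,A=1,Y=y)=\tfrac12(f/2+U+yV)\quad(y=\pm1),\qquad q_\lambda(x,A=0,Y=-1)=f/2-U .
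$$
Then $X$ has density $f$, and
$$
\pi=\tfrac12+U/f,\qquad \mu_1=V/(f/2+U),\qquad \mu_0=-1 .
$$

The density $f$ is constant on the support of each $\varphi_Q$. On each cube, $\pi-1/2$ and $\mu_1$ are therefore $\delta_1$ and $\delta_2$ times rescaled smooth bumps, with derivative bounds uniform in $\lambda$. Hence $P_\lambda\in\mathcal P$ for a sufficiently small model constant $\varepsilon$.

The density $q_\lambda$ is affine in $\lambda$ and at least $1/16$, and $P_\lambda(X\in Q)=1/k$. The scores
$$
\xi_Q=\partial_{u_Q}q_\lambda/q_\lambda,\qquad \eta_Q=\partial_{v_Q}q_\lambda/q_\lambda,\qquad \zeta_Q=\partial_{w_Q}q_\lambda/q_\lambda
$$
have mean zero and vanish unless $X\in Q$. They are bounded by $16\delta_1$, $16\delta_2$ and $16$, respectively.

**A path of priors.** Let $P_m$ be the Legendre polynomial of degree $m$, so $|P_m|\le1$ on $[-1,1]$. Put $R_m(w)=(1-w^2)^m/(2^mm!)$. Rodrigues' formula gives, for smooth $F$,
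$$
\int_{-1}^1FP_m=\int_{-1}^1F^{(m)}R_m . \tag{5}
$$
For $t\in[0,1/2]$, let $\mathbb E_t$ denote expectation when the triples $(u_Q,v_Q,w_Q)$ are independent with density $\{1+t\,uvP_m(w)\}/8$.

With $f_w=1+w/2$, we have $\theta=1+k^{-1}\sum_Q\vartheta(u_Q,v_Q,w_Q)$, where
$$
\vartheta(u,v,w)=2\delta_2v\int\frac{\varphi f_w}{f_w+2\delta_1u\varphi}\,dx .
$$
Writing $y=2\delta_1u\varphi(x)$, differentiation gives
$$
\partial_u\partial_v\partial_w^m\vartheta=(-1)^{m+1}4\delta_1\delta_2\,2^{-m}m!\int\varphi^2\frac{f_w-my}{(f_w+y)^{m+2}}\,dx .
$$
Since $m\le k^{\alpha/d}$, we have $f_w-my\ge1/4$ and $0<f_w+y\le2$. The derivative thus has constant sign and magnitude at least $\delta_1\delta_2m!\,4^{-m-1}\int\varphi^2$.

Apply (5) in each variable, using $P_1(u)=u$ and $\int R_m\ge(3/8)^m/m!$. This yields
$$
|\mathbb E_{1/2}\theta-\mathbb E_0\theta|=\frac1{16}\left|\int uvP_m(w)\vartheta\right|\ge c\,11^{-m}\delta_1\delta_2 . \tag{6}
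$$

**Three integrations by parts.** Fix the seed. Assign each subset to class 1, 2 or 3 according to which term attains its minimum in (4). Let $\mathcal A$ be the union of the class 1 subsets, and let $\mathcal B$ be the set of pairs contained in a class 2 subset.

Suppose $\delta_2\le\delta_1$, so that $\delta_1=\varepsilon k^{-\rho}$. In the other case, exchange the roles of $u$ and $v$ below.

The function $\gamma(\lambda)=E_\lambda\hat\theta$ is a polynomial. Let $\mathbb E_t^Q$ be the prior expectation with the triple at $Q$ made uniform. Its density relative to $\mathbb E_t$ is at most $2$, and
$$
\frac d{dt}\mathbb E_t\gamma=\sum_Q\mathbb E_t^Q\{u_Qv_QP_m(w_Q)\gamma\}.
$$
We transform this expression in three steps.

1. Apply (5) in $v_Q$. This produces $\partial_{v_Q}\gamma=\sum_iE_\lambda\{\hat\theta\,\eta_Q(Z_i)\}$. Leave the terms with $i\in\mathcal A$ as they are.
2. For the other terms, apply (5) in $u_Q$. Because $\eta_Qq_\lambda$ does not depend on $\lambda$, this produces $\sum_{j\ne i}E_\lambda\{\hat\theta\,\eta_Q(Z_i)\xi_Q(Z_j)\}$. Leave the terms with $\{i,j\}\in\mathcal B$ as they are.
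3. For the remaining terms, apply (5) in $w_Q$. Again by affineness, the $m$ derivatives fall on $m$ further distinct observations.

Consequently
$$
\frac d{dt}\mathbb E_t\gamma=\mathbb E_tE_\lambda\{\hat\theta(\Xi_1+\Xi_2+\Xi_3)\},
$$
where
$$
\begin{aligned}
\Xi_1&=\sum_{i\in\mathcal A}\sum_Qa_{1Q}\,\eta_Q(Z_i),\\
\Xi_2&=\sum_{i\notin\mathcal A,\ \{i,j\}\in\mathcal B}\ \sum_Qa_{2Q}\,\eta_Q(Z_i)\xi_Q(Z_j),\\
\Xi_3&=\sum_{(i,j,l_1,\dots,l_m)}\sum_Qa_{3Q}\,\eta_Q(Z_i)\xi_Q(Z_j)\prod_{r=1}^m\zeta_Q(Z_{l_r}).
\end{aligned}
$$
The last sum is over ordered tuples of distinct indices with $i\notin\mathcal A$ and $\{i,j\}\notin\mathcal B$. The coefficients depend only on $(t,\lambda)$, and satisfy $|a_{1Q}|,|a_{2Q}|\le1$ and $|a_{3Q}|\le1/m!$.

A product of scores is orthogonal to $T_{j'}$ whenever one of its indices lies outside $I_{j'}$. We may therefore delete from $\Xi_3$ every tuple that is not contained in a subset. Each surviving tuple lies in a class 3 subset.

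**Norm bounds.** Terms with different index sets are orthogonal under $P_\lambda$. A term with $r$ indices vanishes unless all $r$ covariates fall in one cube, which has probability $k^{1-r}$. Each index set has at most $r!$ orderings. Therefore
$$
\begin{aligned}
E_\lambda\Xi_1^2&\le C\delta_2^2\sum_{\text{class }1}|I_j|,\\
E_\lambda\Xi_2^2&\le C(\delta_1\delta_2)^2\sum_{\text{class }2}|I_j|^2/k,\\
E_\lambda\Xi_3^2&\le\left\{\frac{(m+2)!}{m!}16^{m+2}\delta_1\delta_2\right\}^2\sum_{\text{class }3}|I_j|^{m+2}/k^{m+1}.
\end{aligned}
$$
Since $\delta_2=\delta_1\delta_2k^\rho/\varepsilon$, the sum $\Xi_1+\Xi_2+\Xi_3$ has $L_2$ norm at most $C^{m+1}\delta_1\delta_2\sqrt W$. It also has mean zero, so we may replace $\hat\theta$ by $\hat\theta-\theta(P_\lambda)$ in the derivative.

Let $\mathcal R$ be the worst-case root mean squared error. Apply Cauchy–Schwarz, integrate over $t$, and average over the seed. The bias at each end of the path is at most $\mathcal R$, so (6) gives
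$$
c\,11^{-m}\delta_1\delta_2\le2\mathcal R+C^{m+1}\delta_1\delta_2\sqrt W\,\mathcal R .
$$
As $\delta_1\delta_2=\varepsilon^2k^{-\sigma}$, the theorem follows. ∎

## Appendix B. Properties of the Subset Statistics

**Lemma B.1.** *There are numbers $\theta_k=\theta_k(P)$ with $|\theta_k-\theta|\le Ck^{-\sigma}$, and a constant $c_2>0$, such that the following hold uniformly over $\mathcal P$. Let $N=|I|$ be at least the relevant polynomial degree. Each statistic $T\in\{S_k,\Delta_{k,D}\}$ can be written as*
$$
T(I)=ET+\frac1N\sum_{i\in I}H_1(Z_i)+R(I),
$$
*where $ET$ and $H_1$ do not depend on $I$, and $EH_1=ER=0$. Moreover:*

*(a) For $S_k$, $\ |ET-\theta_k|\le C/n$ and $\|H_1-\psi\|_\infty\le C(k^{-\rho}+1/n)$.*

*(b) For $\Delta_{k,D}$, $\ |ET-(\theta_{2^dk}-\theta_k)|\le Ck^{-\sigma}e^{-c_2D}$ and $\|H_1\|_\infty\le Ck^{-\rho}$.*

*(c) $ER^2\le\sum_{r=2}^{\deg F}C^rk^{r-1}(r/N)^r$. If $N\ge C_1k\ell$, then $ER^2\le Ck/N^2$.*

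*(d) If $N\ge C_1k\ell$, the contributions $\hat\theta_i=NS_k(I)-(N-1)S_k(I\setminus\{i\})$ average to $S_k(I)$, and*
$$
E\{\hat\theta_i-\theta-\psi(Z_i)\}^2\le C(k^{-2\rho}+n^{-2}+k/N).
$$

*Proof.* It suffices to treat one arm and subtract. Write $\mu=\mu_1$, $\omega=1/\pi$ and $\Psi=E\mu(X)$. The function $\omega$ lies in a fixed $\alpha$-Hölder ball.

**Projection.** The eigenvalues of $G$ and $G_0$ lie in $[c_0^2,1/c_0]$. Let $\mu^{(k)}$ and $\omega^{(k)}$ be the projections of $\mu$ and $\omega$ onto cubewise polynomials in $L_2(f\pi)$. Their coefficients on $Q$ are $G_0^{-1}h_0$ and $G_0^{-1}g_0$.

These projections reproduce polynomials and are bounded operators in supremum norm. Taylor's theorem gives
$$
\|\mu-\mu^{(k)}\|_\infty\le Ck^{-\beta/d},\qquad\|\omega-\omega^{(k)}\|_\infty\le Ck^{-\alpha/d}.
$$
Set $\Psi_k=k^{-1}\sum_Qg_0^\top G_0^{-1}h_0$. By orthogonality,
$$
\Psi-\Psi_k=E\{A(\omega-\omega^{(k)})(\mu-\mu^{(k)})\}=O(k^{-\sigma}).
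$$
We take $\theta_k$ to be the difference of these quantities across arms.

Expanding $r_g^\top G^{-1}r_h$ gives $g^\top G^{-1}h-g_0^\top G_0^{-1}h_0$. Hence
$$
\Psi_{2^dk}-\Psi_k=\frac1k\sum_Q(\tau r_g)^\top(\tau^2G)^{-1}(\tau r_h). \tag{7}
$$
Also $r_g=kE\{Ae_Q(\omega-\omega^{(k)})\}=O(k^{-\alpha/d})$, and likewise $r_h=O(k^{-\beta/d})$.

**Polynomial approximation.** All $M_Q$ lie in a fixed compact set on which $G_0$ and $\tau^2G$ are uniformly positive definite. Choose $\varepsilon_0$ small. Then $\|\mathrm{Id}-\varepsilon_0K\|\le e^{-c_2}$ for both matrices $K$, throughout a fixed complex neighborhood of that set. On this neighborhood, $N_D(K)$ is bounded and within $Ce^{-c_2D}$ of $K^{-1}$.

Set $D_n=\lceil3\sigma\ell/c_2\rceil$, so that $e^{-c_2D_n}\le1/n$. The bounds on the means in (a) and (b) now follow from (2) and (7). The degrees of $F^{\rm base}$ and $F^{\rm inc}_D$ are $O(\ell)$ and $O(D)$. For either polynomial, Cauchy's estimates bound the multilinear form $\nabla^rF(M_Q)/r!$ by $C^r$ for $r\ge1$.

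**Orthogonal expansion.** The U-statistic for $F$ is the unique symmetric function of $z_1,\dots,z_N$ that is affine in each argument and equals $F(z)$ when all arguments equal $z$. Taylor expansion about $M_Q$ therefore gives
$$
T(I)=ET+\sum_{r\ge1}\binom Nr^{-1}\sum_{S\subseteq I,\,|S|=r}H_r(Z_S),
$$
where
$$
H_r=\frac1{k\,r!}\sum_Q\nabla^rF(M_Q)[z_Q(Z_1)-M_Q,\dots,z_Q(Z_r)-M_Q].
$$

For the unapproximated function $g_0^\top G_0^{-1}h_0$, the first-order kernel is the centered version of $\mu^{(k)}+A\omega^{(k)}(Y-\mu^{(k)})$. Cauchy's estimate shows that using $F^{\rm base}$ changes it by $O(1/n)$. This proves (a).

Every term in the gradient of $F^{\rm inc}_D$ retains a factor $\tau r_g$ or $\tau r_h$. This proves (b).

Centering each argument is an $L_2$ contraction. Before centering, the kernel defining $H_r$ is bounded by $C^rk^{r-1}$. It vanishes unless all $r$ covariates share a cube, which has probability at most $c_0^{-r}k^{1-r}$. Thus $EH_r^2\le C^rk^{r-1}$.

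Orthogonality and $\binom Nr\ge(N/r)^r$ give the first bound in (c). Its $r$-th term equals
$$
(k/N^2)\,C^2r^2\,(Crk/N)^{r-2}.
$$
Choose $C_1$ so that $N\ge C_1k\ell$ implies $Crk/N\le1/2$ and $r\le N/2$ for every degree in use. Summing gives the second bound.

**Contributions.** Leave-one-out U-statistics average to the full U-statistic, which gives the first claim in (d).

The order-$r$ part of $\hat\theta_i$ is $rU_r^{+}-(r-1)U_r^{-}$. Here $U_r^+$ and $U_r^-$ average $H_r$ over the $r$-sets that do and do not contain $i$. Its second moment is at most $2rN\,EH_r^2/\binom Nr$. Summing over $r\ge2$ gives $O(k/N)$, and (a) completes the proof. ∎

## Appendix C. Proof of Theorem 1

**Lower bounds.** Put $m=\max(\lceil p\rceil-2,0)$. Let $k$ be the largest $d$-th power with $k^{2\sigma}\le c_1^{m+1}n/(2B)$, so $k\asymp\kappa$. By Theorem 3, any valid bound $W$ in (4) for a $B$-accurate design satisfies $W\ge cn$.

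Suppose $p\ge2$. The minimum in (4) for a subset of size $t$ is at most $t^p/k^{p-1}$: use the third term when $t\le k$ and the second when $t>k$. Hence $\mathrm{Cost}_p\ge cn\kappa^{p-1}$.

Suppose $1\le p\le2$. The minimum is at most the weighted geometric mean
$$
(tk^{2\rho})^{2-p}(t^2/k)^{p-1}=t^pk^{2\rho(2-p)-(p-1)} .
$$
This gives the third term of $\Gamma_p$. The inequality $\sum_j|I_j|^2\le\mathrm{Cost}_p^{2/p}$ gives the second term. Applying Theorem 3 with $k=1$ and using $\sum_j|I_j|\le\mathrm{Cost}_p$ gives the first.

For $s$ subsets of common size $b$, the last two applications give $sb^2\ge cn\kappa$ and $sb\ge cn$. Thus
$$
sb^p=(sb)^{2-p}(sb^2)^{p-1}\ge cn\kappa^{p-1}.
$$

**Equal subsets.** Let $k\to\infty$ with $k\ell=o(n)$, and put $b=\lceil C_1k\ell\rceil$. Fewer than $b$ observations are omitted from the partition. Lemma B.1 and independence across subsets give
$$
nE\Big\{\bar S_k-\theta_k-\frac1n\sum_i\psi(Z_i)\Big\}^2\le C\Big(k^{-2\rho}+\frac kb+\frac bn\Big)\longrightarrow0 . \tag{8}
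$$
In Algorithm 1, $k\asymp\kappa\ell$, so $|\theta_k-\theta|=o(n^{-1/2})$. This proves (3). The cost is at most $nb^{p-1}\le n\kappa^{p-1}\ell^C$.

**Unequal subsets.** Since $b_j\le2\ell^2\sqrt{nk_j}$, we have $s_j\le5\ell^4nk_j/b_j^2$. Consequently, for large $n$,
$$
s_jb_j\le5\max\{\ell^4nk_j^{-2\rho},\ \ell^2\sqrt{nk_j}\}\le n .
$$
So the required disjoint subsets exist. Also $b_j\ge C_1k_j\ell$, because $k_j^{2\rho}\ge5\ell^4$ and $k_j=o(n)$.

By Lemma B.1 and $b_j\le2k_j^{1+2\rho}$, the $j$-th average has variance at most
$$
C\left\{\frac{k_j^{-2\rho}}{s_jb_j}+\frac{k_j}{s_jb_j^2}\right\}\le\frac C{n\ell^4}.
$$
There are $O(\ell)$ levels. Their sum has standard deviation $O(n^{-1/2}/\ell)$, regardless of overlap between levels. Their means telescope to $\theta_{k_J}-\theta_{k_0}+O(1/n)$. Together with (8) at $k_0$, this proves (3).

The base partition costs at most $n\ell^C$. For $p\le2$, level $j$ costs at most
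$$
5\ell^4nk_jb_j^{p-2}\le5\ell^4\max\{nk_j^{p-1-2\rho(2-p)},\ (nk_j)^{p/2}\}.
$$
Since $1\le k_j\le C\kappa\ell$, the total is at most $\Gamma_p(n)\ell^C$.

**Coverage.** The function $\psi$ is uniformly bounded, so (3) gives $B_0$-accuracy for a model constant $B_0$. In both algorithms, Lemma B.1(d) shows that $r_i=\hat\theta_i-\theta-\psi(Z_i)$ has uniformly vanishing second moment. Hence $\hat v-\operatorname{Var}\psi\to0$ in probability uniformly. The Berry–Esseen theorem and (3) give the stated coverage. ∎

**Remark C.1.** For Algorithm 1, the remainder conditions in [1] require two things, both within a subset and across all subsets. The average of $r_i^2$ must be $o_p(1)$, and the sum of the $r_i$, divided by the square root of their number, must be $o_p(1)$. The first follows from Lemma B.1(d). The second follows from parts (a) and (c) within a subset, and from (3) across subsets.

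## Appendix D. Proof of Theorem 2

Throughout, $L=\kappa/b\ge\ell$ tends to infinity.

**Lower bound.** Choose a $d$-th power $k$ between $2^{-d}\kappa/\sqrt L$ and $\kappa/\sqrt L$, and set
$$
m+1=\left\lfloor\frac{\sigma\log L}{2\log(1/c_1)}\right\rfloor .
$$
For large $n$ we have $0\le m\le k^{\alpha/d}$, because $k\ge2^{-d}\sqrt\kappa$ and $m=O(\ell)$. Also $c_1^{m+1}\ge L^{-\sigma/2}$ and $k^{2\sigma}\le nL^{-\sigma}$. Thus $k^{2\sigma}\le c_1^{m+1}n/(2B)$ for large $n$.

A design with at most $s$ subsets of size at most $b$ satisfies (4) with $W=sb(b/k)^{m+1}$. If it is $B$-accurate, Theorem 3 gives
$$
\frac{sb}n\ge\frac1{2B}\left(\frac{c_1\sqrt L}{2^d}\right)^{m+1}\ge\exp(c\log^2L).
$$

**Upper bound.** In Algorithm 3, take $D=\lceil3\sigma\log L/c_2\rceil\le D_n$. All polynomial degrees are then at most $b$. For large $n$, $\kappa/k_0\le2^dC_1\ell L\le L^3$. By Lemma B.1, the bias of $T(I)$ is at most
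$$
C\left(n^{-1}+k_J^{-\sigma}+k_0^{-\sigma}L^{-3\sigma}\right)\le C\kappa^{-\sigma}=Cn^{-1/2}.
$$

Averaging $T(I)$ over all subsets of size $b$ gives $T(\{1,\dots,n\})$, since $T$ is a sum of U-statistics. Lemma B.1 bounds the standard deviation of this complete average by
$$
Cn^{-1/2}\Big(1+\sum_jk_j^{-\rho}\Big)+\frac Cn\sum_j\sqrt{k_j}\le Cn^{-1/2}.
$$

On one subset, $S_{k_0}$ has variance $O(1/b)$. Each increment has degree $D'=O(\log L)$ and level at most $\kappa$. By Lemma B.1(b) and (c), its variance is at most
$$
\frac Cb+\frac1b\sum_{r=2}^{D'}(CrL)^r\le\frac1b\exp(C\log^2L).
$$
There are $O(\ell)=O(L)$ increments, so $\operatorname{Var}T(I)\le b^{-1}\exp(C\log^2L)$ after enlarging $C$.

Given the data, the $s$ sampled values of $T(I)$ are independent, with mean equal to the complete average. Therefore
$$
\operatorname{Var}\hat\theta\le\frac Cn+\frac{\exp(C\log^2L)}{sb}.
$$
The number of subsets in Algorithm 3 makes this $O(1/n)$, uniformly in $b$ and $P$. Enlarging $B_0$ if necessary completes the proof. ∎
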